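# The Minimax Exponent for Learning Drift-Controlled Diffusions from Snapshots under All Feedback Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned model is useful for control only if it remains accurate under the controller that is designed from it. Existing guarantees for learning controlled stochastic differential equations through their marginal laws cover finite-dimensional families of controls, and deteriorate with the dimension of the family. We determine the sample complexity of this problem for the class of all measurable feedback laws. We consider a uniformly elliptic diffusion on the $n$-dimensional torus, with a $d$-dimensional control entering the drift nonlinearly. The drift has parabolic Hölder regularity $s>1$, the diffusion matrix and initial density have regularity $s+1$, and the initial density is bounded below. All three are unknown. An experiment applies a chosen feedback law and reveals one position at one chosen time. For every $\eta>0$, we show that $O(\varepsilon^{-2-(n+d+4)/s-\eta})$ experiments, in a number of adaptive rounds independent of $\varepsilon$, yield coefficients whose densities are $\varepsilon$-accurate simultaneously for all feedback laws, times and positions. No identifiability or excitation condition is needed. Conversely, every adaptive method needs order $\varepsilon^{-2-(n+d+4)/s}$ experiments merely to find an $\varepsilon$-optimal feedback for one fixed smooth cost. The results concern sample complexity, not computation time.

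**Keywords.** System identification, controlled diffusion, snapshot data, feedback control, experiment design, minimax rates.

**Mathematics Subject Classification.** 62M05, 62C20, 93E12, 60H10.

## 1 Introduction

Many stochastic systems can be steered more easily than they can be tracked. A light pattern or an electric field acts on each cell or particle according to its position, and so implements a feedback law without measuring the state. Observations, on the other hand, may be destructive or unlabeled. One then has to learn the system from samples of its marginal laws, called snapshots.

We study the controlled stochastic differential equation (SDE)

$$dX(t)=b\big(t,X(t),u(t,X(t))\big)\,dt+\sigma(t,X(t))\,dW(t),\qquad X(0)\sim p_0, \tag{1}$$

on the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, for $t\in[0,1]$, with control values in $V=[0,1]^d$.

Marginal laws need not determine the coefficients. Brogat-Motte, Bonalli and Rudi [7] therefore ask for coefficients that reproduce the controlled densities, and stress that optimal control calls for accuracy uniformly over the controls. Their Sobolev guarantees concern a smooth family with $m$ parameters, and require smoothness greater than $m/2$. Yet an optimal feedback is not known in advance to lie in such a family, and it is often discontinuous. We ask whether snapshots can certify a model for *every* feedback law, and at what cost.

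**Contributions.** Under the smoothness and nondegeneracy assumptions (A1)–(A2) below, and with experiments chosen by the learner, the cost of accuracy $\varepsilon$ is

$$\varepsilon^{-2-\frac{n+d+4}{s}+o(1)}$$

observed positions. Theorem 4.1 gives the upper bound in supremum norm over all Borel feedback laws. One data set therefore serves for every bounded cost, including tail-sensitive ones (Corollary 4.2). Theorem 4.3 gives the matching lower bound, already for optimizing a single cost with known diffusion.

The proof does not estimate the coefficients. Its starting point is that the linear response to feedback, together with one reference flow, determines the whole nonlinear response. We then learn the linear response from short to long time scales, using each scale to design the experiments for the next.

### 1.1 Related work

**Learning controlled SDEs.** The closest work is [7], which extends the Fokker–Planck matching method of [5]. With Sobolev order $q$ and $m'=\max(m,n+1)$, its Corollary 4.3 uses $O(\varepsilon^{-2m'/(2(q-2)-m')})$ controls, provided their density flows are estimated accurately enough. Its Section 4.7 adapts the estimator to differentiable feedback and anticipates similar rates. The sequel [8] treats safe exploration of finite-dimensional feedback families. Nüske et al. [18] obtain finite-data bounds for control-affine systems. Our setting does not contain that of [7], which allows passive data, controlled diffusion and the state space $\mathbb R^n$. In exchange, we remove the control parametrization, count every observation, and prove optimality.

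**Inference from snapshots.** Identifiability from marginals has been characterized for linear and gradient systems [10, 11]. Yi, Balakrishnan and Mena [23] find minimax rates for the tangent velocity of one uncontrolled flow. Input design for identifying potentials from unlabeled data is studied in [21]. These works do not address prediction under arbitrary feedback.

**Operator learning.** General Lipschitz or finitely differentiable operators cannot be learned at algebraic rates [1, 13]. Holomorphic operators can, on input sets with decaying coordinates [12]. Measurable feedback laws have no such decay.

**Probing Green's functions.** Our design borrows several ideas from numerical analysis: low rank away from the diagonal [4], equivalent sources [24], and simultaneous probing of separated regions [15]. Green's functions are recovered from solution data in [6, 15, 19], using symmetry or queries to the adjoint. Here the adjoint is unavailable, inputs have bounded amplitude, and each query returns one random point. We select probes as barycentric spanners [3]. The lower bound combines Assouad's method [20] with the usual change of measure for bandits [2].

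### 1.2 Paper organisation

Section 2 states the problem and Section 3 constructs the estimator. Section 4 contains the upper and lower bounds. Section 5 concludes, and Section 6 gives the proofs.

### 1.3 Paper notations

We fix $n,d\ge1$, a non-integer $s>1$, and $R\ge2$. The symbol $C^s$ denotes the parabolic Hölder space of [14], with regularity $s$ in $(x,v)$ and $s/2$ in $t$. Norms of vector- and matrix-valued functions are maxima over entries. The norm $\|\cdot\|_\infty$ is the supremum over all free variables, and $\delta_v$ is the Dirac mass at $v$.

## 2 Problem setting

**Models and controls.** A model is a triple $\theta=(b,a,p_0)$, where $a=\sigma\sigma^\top$. Let $\mathcal U$ be the set of all Borel maps $u:[0,1]\times\mathbb T^n\to V$. It includes all measurable open-loop controls. Under our assumptions, Girsanov's theorem gives a unique weak solution of (1). We write $p^u_\theta(t,\cdot)$ for its density at time $t$.

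**Experiment design.** In one experiment, the learner chooses $(u,t)\in\mathcal U\times[0,1]$ and observes a fresh draw from $p^u_\theta(t,\cdot)$. The choice may be randomized and may depend on earlier observations. A *round* is a batch of experiments chosen before any of its outcomes is seen.

**Learning problem.** We seek a model $\hat\theta$ for which

$$\sup_{u\in\mathcal U}\|p^u_{\hat\theta}-p^u_\theta\|_\infty\le\varepsilon. \tag{2}$$

**Example 1 (Feedback does not restore identifiability).** Let $p_0=1$, and suppose that $b=0$ and $a=\alpha(t)I$ for $t\le1/2$. Changing $\alpha$ inside $(0,1/2)$ changes no density under any feedback, whatever the later dynamics. Thus (2) cannot be obtained by first estimating the coefficients consistently.

**Remark 1 (Uncontrolled diffusion).** If measurable feedback enters the diffusion matrix, weak uniqueness can fail despite ellipticity [16]. The target $p^u_\theta$ would then be undefined in general.

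## 3 Proposed method

Section 3.1 reduces (2) to learning a linear operator. Section 3.2 explains how to learn it.

### 3.1 Response matching inequality

Let $\mathcal F$ be the set of models satisfying the following assumptions.

**(A1) Smoothness.** The norms $\|b\|_{C^s}$, $\|a\|_{C^{s+1}}$ and $\|p_0\|_{C^{s+1}}$ are at most $R$.

**(A2) Nondegeneracy.** We have $a\succeq I/R$ and $p_0\ge1/R$.

Let $\pi_\theta$ be the density flow under $u\equiv0$, and let $P_\theta(\tau,x;t,y)$ be the corresponding transition density. Define

$$k_\theta(\tau,x,v;t,y)=G_\theta(\tau,x,v)\cdot\nabla_xP_\theta(\tau,x;t,y),\qquad G_\theta=\pi_\theta\,\big(b-b(\cdot,\cdot,0)\big).$$

A *source* is a Borel family $f(\tau,x,dv)$ of signed measures on $V$ with finite norm $\|f\|=\sup_{\tau,x}|f|(\tau,x,V)$. It is a *unit source* if $\|f\|\le1$. Its *response* is

$$K_\theta f(t,y)=\int_0^t\int_{\mathbb T^n}\int_V k_\theta(\tau,x,v;t,y)\,f(\tau,x,dv)\,dx\,d\tau.$$

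Operator norms are taken from $\|\cdot\|$ to $\|\cdot\|_\infty$.

**Lemma 3.1 (Closed equation).** *For every $\theta\in\mathcal F$ and $u\in\mathcal U$,*

$$p^u_\theta=\pi_\theta+K_\theta\Big(\frac{p^u_\theta}{\pi_\theta}\,\delta_u\Big). \tag{3}$$

**Lemma 3.2 (Response matching inequality).** *There is $C=C(n,d,s,R)$ such that, for all $\theta,\theta'\in\mathcal F$,*

$$\sup_{u\in\mathcal U}\|p^u_\theta-p^u_{\theta'}\|_\infty\le C\big(\|\pi_\theta-\pi_{\theta'}\|_\infty+\|K_\theta-K_{\theta'}\|\big).$$

Equation (3) is a form of Duhamel's formula. Its value here is that the coefficients enter only through $\pi_\theta$ and $K_\theta$, both of which can be measured by feedback experiments.

### 3.2 Estimator

**Scales.** Fix an integer $J\ge3$, and let $L$ be a sufficiently large integer. Set

$$\rho_j=L^{j-J}\quad(0\le j\le J),\qquad h=\rho_1,\qquad H=\rho_2,\qquad \zeta=H^{s+1},\qquad \ell=\lceil\log L\rceil^2.$$

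Constants $C,c>0$ may depend on $n,d,s,R,J$, but not on $L$ or the model. A quantity is *negligible* if it is uniformly $O(L^{-A})$ for every $A$. For example, $e^{-c\ell}$ is negligible, and remains so after multiplication by any fixed power of $L$.

For $\rho=\rho_j$, partition time into *slabs* of length $\rho^2$ and space into cubes of side $\rho$. A *$\rho$-box* $B$ is the product of a slab and a cube. We write $\tau_B$ for its initial time, $x_B$ for its spatial center, and $t_B=\tau_B+2\rho^2$. The $\rho_0$-boxes are called *cells*.

**Lemma 3.3 (Measuring a response).** *Fix a unit source $f$, a $\rho_0$-slab, and $\beta\in(0,1)$. With at most $\ell^C\rho_0^{-n}\zeta^{-2}\log(2/\beta)$ experiments, chosen without knowing $\theta\in\mathcal F$, one can estimate the averages of $K_\theta f$ over all cells of the slab. Each estimate has error greater than $\zeta$ with probability at most $\beta e^{-\ell}$. The estimates take finitely many values. The same holds for $\pi_\theta$.*

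**Lemma 3.4 (Equivalent sources).** *There is an integer $r\le\ell^C$ with the following property. For every $\theta\in\mathcal F$ and every box $B$ with $t_B\le1$, there are unit sources $f_{B,1},\dots,f_{B,r}$ supported in $B$ such that every unit source $f$ supported in $B$ admits coefficients $|c_i|\le2$ for which*

$$\Big\|K_\theta\Big(f-\sum_{i=1}^rc_if_{B,i}\Big)(t_B,\cdot)\Big\|_\infty\quad\text{is negligible.}$$

**Probing.** Suppose each $\rho$-box carries unit sources $f_{B,i}$. Greedily color the spatial cubes with at most $(C\ell L)^n$ colors, so that distinct centers of the same color are more than $2\ell L\rho$ apart. For each slab, color and index $i$, add the sources $f_{B,i}$ over the boxes of that slab and color. The sum is a unit source. To *probe* the family is to apply Lemma 3.3 to every such sum, on every $\rho_0$-slab in

$$[\tau_B,\tau_B+9L^2\rho^2]\cap[0,1].$$

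**Algorithm.** Start with $\mathcal C_0=\mathcal F$.

1. In round $0$, estimate the averages of $\pi_\theta$ on all cells. Also probe the sources $\mathbf 1_B\delta_v$, where $B$ is a cell and $v\in V_h=V\cap h\mathbb Z^d$.
2. In round $j=1,\dots,J-1$, choose any $\bar\theta\in\mathcal C_j$. Probe the equivalent sources of $\bar\theta$ on the $\rho_j$-boxes with $t_B\le1$.
3. After each round $j$, let $\mathcal C_{j+1}$ consist of the models in $\mathcal C_j$ that match all estimated averages of that round to within $\zeta$.

Return any $\hat\theta\in\mathcal C_J$. If some $\mathcal C_j$ is empty, stop and return a fixed model. Since the estimates take finitely many values, all selections are measurable.

## 4 Learning guarantees

### 4.1 Uniform learning rates

**Theorem 4.1 (Upper bound).** *For every $\eta>0$ there are $J$ and $C$, depending only on $n,d,s,R,\eta$, such that the following holds for all $\varepsilon,\beta\in(0,1)$. With a suitable $L$, the algorithm uses $J$ rounds and at most*

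$$C\,\varepsilon^{-2-\frac{n+d+4}{s}-\eta}\log\frac2\beta$$

*experiments. For every $\theta$ satisfying (A1)–(A2), its output $\hat\theta\in\mathcal F$ satisfies, with probability at least $1-\beta$,*

$$\sup_{u\in\mathcal U}\|p^u_{\hat\theta}-p^u_\theta\|_\infty\le\varepsilon.$$

*Sketch of the proof.* Round 0 determines $k_\theta$ at time lags of order $h^2$, and a scaling expansion extends this knowledge to all shorter lags. Once responses are known at scale $\rho$, any source in a $\rho$-box can be replaced by a few equivalent sources. We measure the later responses of these directly. The remainder leaves a small, localized residue of mass zero, which decays in every model. This gives the responses at scale $L\rho$, while multiplying the inherited error only by a power of $\log L$. At scale one, Lemma 3.2 applies. □

### 4.2 Optimal and risk-averse control

For Borel functions $g$ and $\varphi$ bounded by one in absolute value, let

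$$\operatorname{Cost}_\theta(u)=\mathbb E\Big[\int_0^1g\big(t,X(t),u(t,X(t))\big)\,dt+\varphi(X(1))\Big].$$

For $\alpha\in(0,1]$, let $\operatorname{CVaR}_\alpha(Y)=\inf_z\{z+\alpha^{-1}\mathbb E(Y-z)_+\}$.

**Corollary 4.2.** *On the event of Theorem 4.1, the following holds for all such $g,\varphi,\alpha$ at once. Every feedback that is $\varepsilon$-optimal in $\mathcal U$ for $\hat\theta$ is $5\varepsilon$-optimal in $\mathcal U$ for $\theta$. For all $u$ and $t$, the values of $\operatorname{CVaR}_\alpha(\varphi(X(t)))$ in the two models differ by at most $2\varepsilon/\alpha$.*

*Proof.* The costs differ by at most $2\varepsilon$ for each $u$. In the definition of CVaR one may restrict to $z\in[-1,1]$, and then $0\le(\varphi-z)_+\le2$. □

### 4.3 Matching lower bound

**Theorem 4.3 (Lower bound).** *There is $c=c(n,d,s)>0$ such that the following holds for every $N\ge1$ and every adaptive, randomized design with $N$ experiments. Put $\varepsilon_N=cN^{-s/(2s+n+d+4)}$.*

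*(i) Take $g=0$ and $\varphi(x)=-\sin(2\pi x_1)$. For every rule returning $\hat u\in\mathcal U$, there is $\theta\in\mathcal F$ under which, with probability at least $1/2$,*

$$\operatorname{Cost}_\theta(\hat u)-\inf_{u\in\mathcal U}\operatorname{Cost}_\theta(u)\ge\varepsilon_N.$$

*(ii) For every rule returning predictions $(\hat p^u)_{u\in\mathcal U}$, there is $\theta\in\mathcal F$ under which $\sup_u\|\hat p^u-p^u_\theta\|_\infty\ge\varepsilon_N$ with probability at least $1/2$.*

*Both statements hold even if $a=I$, $p_0=1$ and $b(\cdot,\cdot,0)=0$ are known.*

Thus learning every closed-loop flow of an unknown model has the same exponent as solving one control problem with known reference dynamics.

**Remark 2 (Reading the exponent).** At resolution $h=\varepsilon^{1/s}$, the drift has $h^{-(n+d+2)}$ degrees of freedom, with time counting twice. Estimating each from direct noisy evaluations would cost $\varepsilon^{-2}$ samples. A drift change of size $\varepsilon$ on an $h$-box changes the density by only about $\varepsilon h$. This accounts for the remaining factor $h^{-2}$.

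## 5 Conclusion

For smooth, nondegenerate, drift-controlled diffusions on the torus, snapshots suffice to predict all measurable feedback laws at a polynomial cost, with optimal exponent $2+(n+d+4)/s$. Non-identifiability of the coefficients does not raise this exponent. We have not shown that the model selections can be computed efficiently, nor determined whether one non-adaptive round can reach the same exponent.

## 6 Proofs

### 6.1 Organization of the proofs

Sections 6.2–6.5 prove the lemmas of Section 3. Section 6.6 establishes the local structure of responses. Section 6.7 proves Theorem 4.1, and Section 6.8 proves Theorem 4.3. We omit the subscript $\theta$ when only one model is involved.

### 6.2 Preliminary results

Write $b_0=b(\cdot,\cdot,0)$ and $\mathcal L=\frac12a:\nabla^2+b_0\cdot\nabla$. Since $s>1$, both $\mathcal L$ and its adjoint, expanded in nondivergence form, have coefficients bounded in $C^{s-1}$. We use the following classical consequences [9, Chapters 1 and 9], [14, Chapter IV].

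First, Schauder estimates and the maximum principle give $\|\pi\|_{C^{s+1}}\le C$ and $\pi\ge c$. In particular, $\|G\|_{C^s}\le C$.

Second, let $\Gamma_t$ be the centered Gaussian density with covariance $C_0tI$, where $C_0=C_0(n,d,s,R)$ is large enough. Then

$$|\nabla_x^jP|\le C(t-\tau)^{-j/2}\Gamma_{t-\tau}(y-x)\quad(j\le2),\qquad |\nabla_yP|\le C(t-\tau)^{-1/2}\Gamma_{t-\tau}(y-x). \tag{4}$$

These bounds hold for the lift to $\mathbb R^n$, and on the torus after periodizing both sides. We use the same symbols in both cases.

Put $\Lambda(t,x)=t^{-1/2}\Gamma_t(x)$ for $t>0$, and $\Lambda=0$ otherwise. Then $|k|\le C\Lambda(t-\tau,y-x)$. The semigroup property and the beta integral give, for space-time convolutions and $t\le1$,

$$\Lambda^{*i}\le C^i(i!)^{-1/2}\Lambda. \tag{5}$$

We record three properties of responses.

- **Zero mass.** We have $\int Kf(t,y)\,dy=0$, since $\int P\,dy=1$.
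- **Propagation.** If $f$ vanishes after time $t'$, then $Kf(t,y)=\int Kf(t',x)P(t',x;t,y)\,dx$ for $t>t'$.
- **Localization.** Let $f$ be a unit source in a $\rho$-box $B$, let $\varrho\ge\rho$, and let $t-\tau_B\le9\varrho^2$. Then $Kf(t,y)$ is negligible for $\operatorname{dist}(y,x_B)\ge\ell\varrho$, by (4).

### 6.3 Proofs of Lemmas 3.1 and 3.2

For smooth $\varphi$, apply Itô's formula along (1) to $\Phi(\tau,x)=\int P(\tau,x;t,y)\varphi(y)\,dy$. This gives

$$\mathbb E\varphi(X(t))=\int\varphi\,\pi(t)+\mathbb E\int_0^t\big(b(\cdot,\cdot,u)-b_0\big)\cdot\nabla\Phi\,(\tau,X(\tau))\,d\tau.$$

By (4) and Fubini's theorem, $X(t)$ has a density, and this density satisfies (3).

For a unit source $\mu$, define $T_\mu q=K((q/\pi)\mu)$. Its kernel is bounded by $C\Lambda$. Iterating (3), the remainder tends to zero in $L^1$ by (5). Hence

$$p^u=\sum_{i\ge0}T_{\delta_u}^i\pi,\qquad \|T_\mu^i\pi\|_\infty\le C^{i+1}(i!)^{-1/2}. \tag{6}$$

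We always use this version of $p^u$. In particular, $p^u\le C$.

Now subtract (3) for two models, and put $e=p^u_\theta-p^u_{\theta'}$. Since the reference flows are bounded below,

$$\|e(t)\|_\infty\le C\big(\|\pi_\theta-\pi_{\theta'}\|_\infty+\|K_\theta-K_{\theta'}\|\big)+C\int_0^t\frac{\|e(\tau)\|_\infty}{\sqrt{t-\tau}}\,d\tau.$$

Iterating this inequality proves Lemma 3.2. □

### 6.4 Proof of Lemma 3.3

**1. Realizing a nonnegative source.** Let $\mu\ge0$ be a unit source. Complete it to a probability kernel by adding mass at $v=0$. This does not change $T_\mu$, because $k$ vanishes there. Choose a Borel map $U$ such that $U(t,x,\xi)$ has this law when $\xi$ is uniform on $[0,1]$. With independent uniform variables $\xi_0,\xi_1,\dots$ and $\gamma=\zeta^4$, define the random feedback

$$u(t,x)=U(t,x,\xi_{\lfloor t/\gamma\rfloor}).$$

The $i$th term of (6) is an integral over $\tau_1<\dots<\tau_i<t$. When these times lie in distinct switching intervals, taking expectations replaces each $\delta_u$ by $\mu$. Otherwise some consecutive gap is at most $\gamma$. By (5), that region contributes at most $iC^i\sqrt\gamma/\sqrt{(i-1)!}$. Therefore

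$$\Big\|\mathbb E_\xi\,p^u-\sum_{i\ge0}T_\mu^i\pi\Big\|_\infty\le C\zeta^2. \tag{7}$$

**2. Extracting the linear term.** Let $f=f^+-f^-$ be the Jordan decomposition, and take $\mu=\alpha f^\pm$ with $\alpha\in[0,1]$. The sum in (7) is a power series in $\alpha$ with linear coefficient $Kf^\pm$. By (6), its terms of degree greater than $\ell$ have negligible sum.

Choose $\alpha_0,\dots,\alpha_\ell\in[0,1]$ maximizing the absolute Vandermonde determinant. Their Lagrange polynomials are bounded by one on $[0,1]$. By Markov's polynomial inequality, the derivatives $w_i$ of these polynomials at zero satisfy $|w_i|\le2\ell^2$. Moreover, $q'(0)=\sum_iw_iq(\alpha_i)$ whenever $\deg q\le\ell$.

**3. Sampling.** In each experiment, draw $(i,\pm)$ uniformly, use a fresh random feedback for $\alpha_if^\pm$, and observe $X$ at a uniform time in the given slab. For a cell with spatial cube $S$, record

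$$Y_S=\pm2(\ell+1)w_i\,\rho_0^{-n}\,\mathbf 1_S(X).$$

By Steps 1 and 2, its mean differs from the cell average of $Kf$ by at most $\ell^C\zeta^2\le\zeta/2$. Both $|Y_S|$ and $\mathbb EY_S^2$ are at most $\ell^C\rho_0^{-n}$, the latter because $p^u\le C$. Bernstein's inequality proves the claim for the empirical mean. For $\pi$, use $u\equiv0$ and $Y_S=\rho_0^{-n}\mathbf 1_S(X)$. □

### 6.5 Proof of Lemma 3.4

We use a parabolic analogue of the iteration in [4]. Define

$$\|w\|_*=\sup_ye^{\operatorname{dist}(y,x_B)/\rho}|w(y)|.$$

For a unit source $f$ in $B$, the function $w_0=Kf(\tau_B+\rho^2,\cdot)$ satisfies $\|w_0\|_*\le C$. Split $[\tau_B+\rho^2,t_B]$ into $\ell$ equal intervals, with forward propagators $S_1,\dots,S_\ell$. By (4),

$$\|S_iw\|_*\le C\|w\|_*,\qquad\|\nabla S_iw\|_*\le C\sqrt\ell\,\rho^{-1}\|w\|_*.$$

Let $A$ average over the cubes of a grid of side $\rho/\lceil C'\sqrt\ell\rceil$. For large $C'$, we have $\|(I-A)S_iw\|_*\le\frac12\|w\|_*$. Put $w_i=(I-A)S_iw_{i-1}$. Telescoping gives

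$$Kf(t_B,\cdot)=w_\ell+\sum_{i=1}^\ell S_\ell\cdots S_{i+1}\,AS_iw_{i-1}.$$

Here $\|w_\ell\|_\infty\le C2^{-\ell}$. Each step function $AS_iw_{i-1}$ is $O(e^{-\ell})$ outside the at most $(C\ell^{3/2})^n$ cubes within distance $\ell\rho$ of $x_B$. Each product $S_\ell\cdots S_{i+1}$ is itself a propagator, so its norm on $L^\infty$ is at most $C$.

It follows that $Kf(t_B,\cdot)$ is at negligible distance from an element $z_f$ of a space that is independent of $f$ and has dimension at most $r\le\ell^C$. The set of all $z_f$ is bounded. Choose from it a basis of its span whose determinant, in absolute value, is at least half the supremum over such bases. By Cramer's rule, every $z_f$ has coordinates bounded by two in this basis. The corresponding sources, padded with zeros, have the required property. □

### 6.6 Local structure of responses

Set $D=\lceil J(s+1)\rceil$, so that $L^{-D}\le\zeta$. In this section, polynomials have degree at most $D$ in each variable. A *block* consists of $D+1$ consecutive cells in each space-time direction. An *extended block* is the product of a block and a cube in $V$ of side $Dh$ with vertices in $V_h$. We take $L$ so large that $(D+2)\rho_0^2\le h^2/2$.

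A polynomial is determined by its cell averages on a block. Norm equivalence and scaling therefore show that, if $F$ is uniformly within $e$ of a polynomial on a block, then

$$\sup_{\text{block}}|F|\le C\big(e+\max|\text{cell average of }F|\big). \tag{8}$$

The same holds on an extended block, using the cell averages at its grid values $v\in V_h$.

**Lemma 6.1.** *Every $\theta\in\mathcal F$ has the following properties.*

*(a) If a unit source $f$ vanishes after time $\tau$, then $Kf$ is within $C\zeta$ of a polynomial on every block in $\{t\ge\tau+h^2/2\}$. The same is true of $\pi$ on every block.*

*(b) For fixed $(t,y)$, the function $h^{n+1}k(\cdot\,;t,y)$ is within $CH^s$ of a polynomial on every extended block on which $t-\tau\in[h^2,9h^2]$.*

*(c) Fix $x$, $v$, $|z|\le\ell$ and $\kappa\in[0,1]$, and put $\tau_\lambda=\kappa(1-\lambda^2)$. Then*

$$\lambda\longmapsto\lambda^{n+1}k(\tau_\lambda,x,v;\tau_\lambda+\lambda^2,x+\lambda z)$$

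*is within $CH^s$ of a polynomial on $(0,3h]$.*

*Proof.* **1. Smoothing the coefficients.** Extend $a,b_0,G$ beyond their domains. Convolve them, at parabolic scale $H$, with a smooth compactly supported kernel of mass one having enough vanishing moments. The results satisfy

$$|\tilde a-a|\le CH^{s+1},\qquad|\nabla(\tilde a-a)|+|\tilde b-b_0|+|\tilde G-G|\le CH^s.$$

Their derivatives of each order are bounded in the variables $(t/H^2,x/H,v/H)$. For large $L$, we have $\tilde a\succeq I/(2R)$ for $t\in[0,1]$. Let $\tilde{\mathcal L}$ and $\tilde P$ be the associated generator and transition density. Steps 2 and 3 take place on $\mathbb R^n$.

**2. Scaling the smooth kernel.** For $0<\lambda\le H$, write

$$\tilde P(\tau,x;\tau+\lambda^2,x+\lambda z)=\lambda^{-n}\,\Pi(\tau/H^2,x/H,\lambda/H,z). \tag{9}$$

We claim that each derivative of $\Pi$ is bounded by $Ce^{-c|z|^2}$, uniformly down to $\lambda=0$, with $c$ independent of the order. This is the standard small-time expansion [22], and we recall why it is uniform here.

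Put $\hat a(t,x)=\tilde a(H^2t,Hx)$ and $\hat b(t,x)=H\tilde b(H^2t,Hx)$. Then $\Pi(\tau',x',\mu,\cdot)$ is the density of $Z=Z(1)$, where $Z(0)=0$ and

$$dZ(t)=\mu\,\hat b\big(\tau'+\mu^2t,x'+\mu Z(t)\big)\,dt+\hat a^{1/2}\big(\tau'+\mu^2t,x'+\mu Z(t)\big)\,dW(t).$$

The functions $\hat b$ and $\hat a^{1/2}$ have uniformly bounded derivatives of each order, and $\hat a$ is uniformly elliptic. Thus, uniformly in $\mu\in[0,1]$, the variable $Z$ and its parameter derivatives are bounded in every Malliavin–Sobolev norm, and its inverse Malliavin covariance has bounded moments of every order [17, Sections 2.2–2.3].

Integration by parts [17, Section 2.1] then gives $\mathbb E[\partial^\alpha\varphi(Z)Y]=\mathbb E[\varphi(Z)Y_\alpha]$, with $Y_\alpha$ bounded in $L^2$, whenever $Y$ is a polynomial in these parameter derivatives. Differentiating $\mathbb E\varphi(Z)$ in the parameters therefore represents each derivative of $\Pi$ as $\mathbb E[\mathbf 1_{O_z}(Z)Y']$. Here $Y'$ is bounded in $L^2$, and $O_z$ is an orthant with vertex $z$ pointing away from the origin. Since the coefficients are bounded, $\mathbb P(|Z|\ge|z|)\le Ce^{-2c|z|^2}$. Cauchy–Schwarz proves the claim.

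In particular, for $t-\tau\le H^2$ and $i,j\le1$,

$$|\nabla_x^j\nabla_y^i\tilde P|\le C(t-\tau)^{-(i+j)/2}\Gamma_{t-\tau}(y-x).$$

Also, in the coordinates of (9),

$$\tilde k:=\tilde G\cdot\nabla_x\tilde P=\lambda^{-n-1}\,\Xi(\tau/H^2,x/H,v/H,\lambda/H,z), \tag{10}$$

where $\Xi=\tilde G\cdot(\mu\nabla_{x'}\Pi-\nabla_z\Pi)$ obeys the same derivative bounds as $\Pi$.

**3. Comparing the kernels.** Duhamel's formula reads

$$(P-\tilde P)(\tau,x;t,y)=\int_\tau^t\!\!\int\tilde P(\tau,x;t',w)\,(\mathcal L-\tilde{\mathcal L})_wP(t',w;t,y)\,dw\,dt'.$$

Apply $\nabla_x^j$, with $j\in\{0,1\}$. On the first half of $[\tau,t]$, the inner integral is at most $C\Gamma_{t-\tau}(y-x)$ times

$$(t'-\tau)^{-j/2}\big[H^{s+1}(t-t')^{-1}+H^s(t-t')^{-1/2}\big].$$

On the second half, integrate the second-order term by parts once. The corresponding factor is

$$(t'-\tau)^{-j/2}\big[H^{s+1}(t'-\tau)^{-1/2}+H^s\big](t-t')^{-1/2}.$$

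Integrating in $t'$, we obtain for $\lambda=\sqrt{t-\tau}\le H$

$$|\nabla_x^j(P-\tilde P)|\le C\zeta\lambda^{-j}\Gamma_{\lambda^2}(y-x),\qquad|k-\tilde k|\le CH^s\lambda^{-1}\Gamma_{\lambda^2}(y-x). \tag{11}$$

These inequalities are preserved by periodization.

**4. Taylor expansion.** For (a), let $t_0$ be the initial time of the block, and propagate the bounded function $Kf(t_0-h^2/2,\cdot)$ forward. Replacing $P$ by $\tilde P$ costs $C\zeta$. By (9), the resulting function has bounded derivatives in $(t/h^2,y/h)$. In these variables the block has diameter $O(1/L)$, so Taylor's formula leaves an error $CL^{-D}\le C\zeta$. The statement for $\pi$ follows from its $C^{s+1}$ bound.

For (b), use (11) to replace $k$ by $\tilde k$. By (10), the function $h^{n+1}\tilde k$ has bounded derivatives in $(\tau/h^2,x/h,v/H)$. The extended block has diameter $O(1/L)$ in these variables.

For (c), the other translates in the periodization are negligible. Replace $k$ by $\tilde k$, and expand (10) in $\mu=\lambda/H\in[0,3/L]$. Since $\tau_\lambda/H^2=\kappa/H^2-\kappa\mu^2$, all derivatives in $\mu$ are bounded. □

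### 6.7 Proof of Theorem 4.1

The algorithm estimates at most $L^C$ averages. Apply Lemma 3.3 conditionally on the preceding rounds and take a union bound. For large $L$, the true model belongs to $\mathcal C_J$ with probability at least $1-\beta$. We work on this event. The rest of the argument is deterministic.

**1. From averages to individual responses.** Suppose $\theta,\theta'$ both survive a round in which sources $f_{B,i}$ are probed at scale $\rho$. We claim that

$$\|(K_\theta-K_{\theta'})f_{B,i}(t,\cdot)\|_\infty\le C\zeta\quad\text{if }\ \rho^2+h^2\le t-\tau_B\le9L^2\rho^2,\ \ t\le1. \tag{12}$$

Let $f$ be the probed sum that contains $f_{B,i}$. The cell averages of $(K_\theta-K_{\theta'})f$ are at most $2\zeta$ in absolute value throughout the observation window. Each point in (12) lies in a block of that window which begins at least $h^2/2$ after $f$ has stopped. Lemma 6.1(a) and (8) give the bound for $f$.

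Within distance $\ell L\rho$ of $x_B$, the other summands of $f$ have negligible response, by the coloring and localization. Farther away, $f_{B,i}$ itself has negligible response. This proves (12).

For $1\le j\le J$, define

$$\Delta_j=\rho_j^{-1}\sup\|(K_\theta-K_{\theta'})f(t,\cdot)\|_\infty.$$

The supremum is over $\theta,\theta'\in\mathcal C_j$, all $\rho_j$-boxes $B$, all unit sources $f$ supported in $B$, and all $t\le\min(t_B,1)$.

**2. The first scale.** Let $\theta,\theta'\in\mathcal C_1$. Put $\bar k=k_\theta-k_{\theta'}$ and $e_0=L^{n+3}H^s$. Suppose that $t-\tau\in[2h^2,8h^2]$, and choose an extended block containing $(\tau,x,v)$. By (12) for round 0, the cell averages of $\bar k(\cdot\,;t,y)$ at its grid values are at most $C\zeta\rho_0^{-n-2}$. Lemma 6.1(b) and (8) give

$$h^{n+1}|\bar k(\tau,x,v;t,y)|\le C\big(H^s+L^{n+2}\zeta/h\big)\le Ce_0.$$

We extend this to shorter lags. Every pair $\tau<t$ with $\lambda^2=t-\tau\le2h^2$ has the form in Lemma 6.1(c), with $\kappa=\tau/(1-\lambda^2)\in[0,1]$. With this $\kappa$ fixed, both times remain in $[0,1]$ as $\lambda$ varies over $(0,3h]$. A polynomial of degree $D$ is bounded on $[0,3h]$ by $C$ times its supremum on $[\sqrt2h,\sqrt8h]$. Hence

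$$|\bar k(\tau,x,v;t,y)|\le Ce_0\lambda^{-n-1}\quad\text{if }\ \lambda^2=t-\tau\le2h^2,\ \ \operatorname{dist}(x,y)\le\ell\lambda.$$

Integrate against a unit source, using (4) for the remaining values of $x$. Since $\int_0^{2h^2}t^{-1/2}dt\le Ch$, we obtain

$$\Delta_1\le C\ell^ne_0. \tag{13}$$

**3. Passing to the next scale.** Fix $1\le j<J$, put $\rho=\rho_j$, and let $\theta,\theta'\in\mathcal C_{j+1}$. Let $f$ be a unit source in a $\rho_{j+1}$-box $B'$, and let $t\le\min(t_{B'},1)$. Decompose $f=\sum_Bf_B$ over the $L^{n+2}$ boxes of scale $\rho$ in $B'$. Negligible terms are omitted from the bounds in this step.

Boxes with $\tau_B\ge t$ contribute nothing. Boxes with $\tau_B<t\le t_B$ occupy at most two slabs. By localization, at most $C\ell^n$ of them matter at any point. Their total contribution to $(K_\theta-K_{\theta'})f$ is at most $C\ell^n\rho\Delta_j$.

For each box with $t_B<t$, apply Lemma 3.4 to the model $\bar\theta$ chosen in round $j$. This gives

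$$f_B=\sum_ic_{B,i}f_{B,i}+f_B^\circ,\qquad\|f_B^\circ\|\le2r+1,$$

with $K_{\bar\theta}f_B^\circ(t_B,\cdot)$ negligible. Since $\rho\ge h$, estimate (12) applies to every $f_{B,i}$. These sources contribute at most $CrL^{n+2}\zeta$ in total.

We bound the responses of the remainders separately in each of the two models. Put $w_B=K_\theta f_B^\circ(t_B,\cdot)$. As $\theta,\bar\theta\in\mathcal C_j$,

$$\|w_B\|_\infty\le M:=(2r+1)\rho\Delta_j.$$

Moreover, $w_B$ has mass zero and is negligible beyond distance $\ell\rho$ from $x_B$. Summing over the boxes of one slab gives $\sum_B|w_B|\le C\ell^nM$.

Let $T=t-t_B$ for this slab. If $T\le\ell^2\rho^2$, propagation bounds its total response by $C\ell^nM$. If $T>\ell^2\rho^2$, use zero mass to write

$$K_\theta f_B^\circ(t,y)=\int w_B(x)\big[P(t_B,x;t,y)-P(t_B,x_B;t,y)\big]\,dx.$$

For $\operatorname{dist}(x,x_B)\le\ell\rho\le\sqrt T$, estimate (4) bounds the bracket by $C\ell\rho\,T^{-1/2}\Gamma_{2T}(y-x)$. In both cases, the slab contributes at most

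$$C\ell^{n+1}M\,\frac{\rho}{\sqrt{T+\rho^2}}.$$

There are at most $L^2$ slabs, with values of $T$ spaced by $\rho^2$. Their sum is thus at most $C\ell^{n+1}ML$. The same bound holds for $\theta'$.

Combine these estimates and divide by $\rho_{j+1}=L\rho\ge H$. The factor $L$ in the last bound cancels, leaving

$$\Delta_{j+1}\le\ell^C\big(\Delta_j+L^{n+2}H^s\big). \tag{14}$$

**4. Accuracy and sample size.** By (13) and (14), we have $\Delta_J\le\ell^Ce_0$. Since $\rho_J=1$, this bounds $\|K_{\hat\theta}-K_\theta\|$ for the true model $\theta$. Round 0, Lemma 6.1(a) and (8) also give $\|\pi_{\hat\theta}-\pi_\theta\|_\infty\le C\zeta$. By Lemma 3.2, for large $L$,

$$\sup_u\|p^u_{\hat\theta}-p^u_\theta\|_\infty\le L^{-A_J},\qquad A_J=s(J-2)-n-4.$$

A round at scale $\rho$ has $\rho^{-2}$ slabs and at most $(C\ell L)^n$ colors. Each window contains at most $9L^2\rho^2\rho_0^{-2}$ slabs of cells. The number of sources per box is at most $(2/h)^d$ in round 0, and at most $\ell^C$ afterwards. Lemma 3.3 therefore bounds the total number of experiments by

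$$\ell^Ch^{-d}L^{n+2}\rho_0^{-n-2}\zeta^{-2}\log\frac2\beta\le L^{B_J}\log\frac2\beta,$$

where $B_J=(2s+n+d+4)(J-2)+3n+d+7$.

As $J\to\infty$, the ratio $B_J/A_J$ tends to $2+(n+d+4)/s$. Fix $J$ such that $A_J>0$ and the ratio exceeds its limit by at most $\eta$. Then take $L=\max\{L_0,\lceil\varepsilon^{-1/A_J}\rceil\}$, where $L_0=L_0(n,d,s,R,J)$ is large enough for the preceding estimates. □

### 6.8 Proof of Theorem 4.3

**1. Models.** In this proof, $h$ is a small number with $1/h\in8\mathbb N$, and constants depend only on $n,d,s$. Let $\mathcal B$ be the set of $h$-boxes in $\{0\le x_1\le1/8\}$, so that $|\mathcal B|=h^{-n-2}/8$.

Let $\psi_B$ be rescaled copies of a smooth nonnegative bump with maximum one, supported inside these boxes. Let $\chi_1,\dots,\chi_M$, with $M=h^{-d}$, be such bumps inside the cubes of side $h$ that partition $V$. Put $\chi_0=0$. For $\nu\in\{0,\dots,M\}^{\mathcal B}$, define

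$$b_\nu(t,x,v)=\gamma\sum_{B\in\mathcal B}\psi_B(t,x)\chi_{\nu_B}(v)\,e_1,\qquad a=I,\qquad p_0=1,$$

where $\gamma=c_0h^s$ and $e_1$ is the first coordinate vector. These models belong to $\mathcal F$ if $c_0$ is small. They have $\pi=1$, and (6) gives $p^u_\nu=1+O(\gamma)$ uniformly in $u$. In particular, $p^u_\nu\ge1/2$ for small $h$.

Give the $\nu_B$ independent priors, with mass $1/2$ at zero and $1/(2M)$ at each other value.

**2. Information in one snapshot.** If $\nu_B=0$, let $\nu^{B,i}$ be obtained by changing that coordinate to $i\ge1$. Subtract (3) for the two models and iterate using (5). This gives

$$|p^u_{\nu^{B,i}}-p^u_\nu|(t,y)\le C\gamma\int_B\chi_i(u(\tau,x))\,\Lambda(t-\tau,y-x)\,dx\,d\tau.$$

The sum over $i$ is at most $C\gamma\omega_B$, where $\omega_B=\int_B\Lambda(t-\tau,y-x)\,dx\,d\tau$. In the $j$th slab counted backwards from $t$,

$$\sum_B\omega_B\le Chj^{-1/2},\qquad\max_B\omega_B\le Chj^{-(n+1)/2}.$$

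Thus $\sum_{B\in\mathcal B}\omega_B^2\le Ch^2\sum_jj^{-1-n/2}\le Ch^2$, for every $(t,y)$.

Let $\mathbb P_\nu$ be the law of the entire interaction. The chain rule for relative entropy and the inequality $\mathrm{KL}(p\|q)\le\int(p-q)^2/q$ yield

$$\sum_{B:\nu_B=0}\ \sum_{i=1}^M\mathrm{KL}(\mathbb P_\nu\,\|\,\mathbb P_{\nu^{B,i}})\le CN\gamma^2h^2. \tag{15}$$

All divergences have the same first argument, so the adaptively chosen experiments are averaged under a common law.

**3. Excess cost.** Let $\Phi(t,x)=e^{-2\pi^2(1-t)}\varphi(x)$, which solves $\partial_t\Phi+\frac12\Delta\Phi=0$. On the boxes of $\mathcal B$, the function $w=-\partial_1\Phi$ lies between two positive constants. Define

$$m_B=\int\psi_Bw\asymp|\mathcal B|^{-1},\qquad r_{B,i}(u)=\frac1{m_B}\int\psi_B\,\chi_i(u)\,w.$$

Then $r_{B,i}\ge0$ and $\sum_ir_{B,i}\le1$. Itô's formula and $p^u_\nu=1+O(\gamma)$ give

$$\operatorname{Cost}_\nu(u)=-\gamma\sum_Bm_B\,r_{B,\nu_B}(u)+O(\gamma^2).$$

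Fix a feedback $u_\nu$ that takes a value maximizing $\chi_{\nu_B}$ on each box with $\nu_B\ne0$. Let $F$ be the fraction of such boxes, and let $Z=|\mathcal B|^{-1}\sum_Br_{B,\nu_B}(\hat u)$. Then

$$\operatorname{Cost}_\nu(\hat u)-\operatorname{Cost}_\nu(u_\nu)\ge c\gamma(F-Z)-C\gamma^2. \tag{16}$$

**4. Averaging.** If $\nu_B=0$, the prior mass of $\nu^{B,i}$ is $1/M$ times that of $\nu$. Under the prior and the data, therefore,

$$\mathbb EZ=\mathbb E_{\rm prior}\,\frac1{M|\mathcal B|}\sum_{B:\nu_B=0}\ \sum_{i=1}^M\mathbb E_{\nu^{B,i}}\,r_{B,i}(\hat u).$$

Use Pinsker's inequality to replace $\mathbb E_{\nu^{B,i}}$ by $\mathbb E_\nu$. Cauchy–Schwarz and (15) give

$$\mathbb EZ\le\frac1M+C\sqrt{\frac{N\gamma^2h^2}{M|\mathcal B|}}\le h^d+C\sqrt{Nh^{2s+n+d+4}}.$$

Take the largest admissible $h\le c_1N^{-1/(2s+n+d+4)}$. For small $c_1$, we have $\mathbb EZ\le1/32$, and hence $\mathbb P(Z>1/8)\le1/4$. Chebyshev's inequality gives $\mathbb P(F<1/4)\le4/|\mathcal B|\le1/4$.

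With probability at least $1/2$, the right side of (16) is thus at least $c\gamma/8-C\gamma^2\ge c'\gamma$. Some fixed $\nu$ has this property, which proves (i).

For (ii), choose $\hat u$ to minimize $\int\varphi(y)\,\hat p^u(1,y)\,dy$ over the finite family $(u_\nu)$. The left side of (16) is then at most $2\sup_u\|\hat p^u-p^u_\nu\|_\infty$, and the same argument applies. □
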